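\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Din}{D_t^{\mathrm{in}}}
\newcommand{\Dbtw}{D_t^{\mathrm{btw}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Time Scales for Learning Overlapping Clusters by Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion distances reveal different clusterings of a dataset at different times. The MELD data model of Murphy and Polk attaches to each clustering an interval of times at which it is guaranteed to be separated. That interval depends on the largest one-step probability of leaving a cluster, so one point lying between two clusters can void the guarantee. We prove a separation theorem that depends instead on the whole distribution of escape probabilities, and we show that it is sharp up to constants for every such distribution. For a lazy walk on a regular graph with $n$ points and any number $K$ of balanced clusters, let $\phi$ be the largest cluster conductance and $\gamma=1-\lambda_{K+1}$. Then all but an arbitrarily small fixed fraction of each cluster is separated from time $(1+o(1))\log n/(2\gamma)$ until time $(1-o(1))\log(\gamma/\phi)/(2\phi)$. Both leading constants are optimal, and the threshold for guaranteed separation is $\phi/\gamma=(1+o(1))\log\log n/\log n$. The resulting data model is hierarchical on cluster cores, its time scales can be computed before clustering, and it applies to mixtures for which MELD gives no guarantee.
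\end{abstract}

\section{Introduction}

A dataset often has several meaningful partitions, some fine and some coarse. Diffusion geometry~\cite{CL06} orders them by time. A random walk on the data forgets its position within a cluster before it forgets the cluster, and in between, diffusion distances are small within clusters and large across them. The basic quantitative question is when this period begins and when it ends.

Building on Maggioni and Murphy~\cite{MM19}, Murphy and Polk~\cite{MP22} gave an explicit interval of separation for each latent clustering. These intervals define their \emph{Multiscale Environment for Learning by Diffusion} (MELD). To guarantee that within-cluster distances are at most $\theta$ times between-cluster distances, their interval must end by time $\theta/(2\delta\sqrt n)$, where $\delta/2$ is the largest probability, over all points, of leaving a cluster in one step. When clusters overlap, $\delta$ is of order one. Murphy and Polk observe that their model is empty on overlapping Gaussians which their algorithm clusters well. They leave open how to allow weaker separation, how to locate the relevant times before clustering, and how to avoid the dependence on $n$. This article addresses these questions.

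\subsection{Major Contributions}

The first contribution is a new separation theorem (Theorem~\ref{thm:main} and Corollary~\ref{cor:window}). We replace $\delta$ by a functional $\Lambda(\alpha)$ of the distribution of escape probabilities. It satisfies $\Lambda(\alpha)\le 2\phi/\alpha$, where the conductance $\phi$ is the largest \emph{average} escape probability of a cluster. Each cluster has a core, independent of time and holding a fraction $1-\alpha$ of its mass, such that on the cores
\begin{equation}\label{eq:intro}
\frac{\text{largest within-cluster distance}}{\text{smallest between-cluster distance}}
\le \lambda_K^{-t}\max\Big\{\frac{480\,b\,\Lambda(\alpha)}{\gamma},\ 8r_t\Big\}
\end{equation}
whenever the right side is at most $1$. Here $\gamma=1-\lambda_{K+1}$, $b$ measures the imbalance of the clusters, and $r_t$ is the size of the high-frequency part of the diffusion map. The constants do not depend on $n$ or $K$. For small enough $\alpha$ the cores are the entire clusters.

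The second contribution is a matching lower bound (Theorem~\ref{thm:lower}). The factor $b\Lambda(\alpha)/\gamma$ is necessary for every distribution of escape probabilities. For fixed $\alpha$ and balanced clusters, the worst-case interval of separation is asymptotically
\[
\Big[\frac{\log n}{2\gamma},\ \frac{\log(\gamma/\phi)}{2\phi}\Big],
\]
with both leading constants exact (Corollary~\ref{cor:sharp}). This interval is nonempty up to $\phi/\gamma\sim\log\log n/\log n$. By comparison, MELD requires $\delta/\gamma=O(n^{-1/2})$, and the conductance-based analyses of diffusion distances in~\cite{CPS15,PSZ17,Pen20} cover $\phi/\gamma=O(1/\log n)$.

The third contribution is a multiscale data model built on \eqref{eq:intro}. Hierarchical structure, which is a hypothesis in \cite[Proposition~3.2]{MP22}, is a consequence of the definition in this model.

\subsection{Notation and Outline}

Throughout, $\bP$ is a reversible, irreducible, aperiodic transition matrix on a set $X$ of $n$ points. Its stationary distribution is $\pi$, and $\pi_{\min}=\min_x\pi(x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, $\|\cdot\|$ also for the operator norm, and $|\cdot|$ for Euclidean norms. Times are nonnegative integers.

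A clustering is a partition $\{X_k\}_{k=1}^K$ with $2\le K<n$. Put $w_k=\pi(X_k)$ and $\pi_k=\pi(\cdot\mid X_k)$, and let $\E_k$ be expectation under $\pi_k$. The \emph{imbalance} is $b=\sqrt{w_{\max}/w_{\min}}$. The \emph{escape probability} of $x\in X_k$ is $e(x)=P(x,X\setminus X_k)$.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:main} proves the separation theorem, and Section~\ref{sec:sharp} proves its optimality. Section~\ref{sec:model} develops the data model, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Background on Diffusion Geometry}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be the eigenvalues of $\bP$, with eigenfunctions $\psi_i$ orthonormal in $L^2(\pi)$. The diffusion map is $\Psi_t(x)=(\lambda_i^t\psi_i(x))_{i=1}^n$, and the diffusion distance~\cite{CL06} is
\[
D_t(x,y)=\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\ell^2(1/\pi)}=|\Psi_t(x)-\Psi_t(y)|.
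\]
Given $K$, define
\[
F_t(x)=(\lambda_i^t\psi_i(x))_{i=2}^K,\qquad
r_t=\max_{x}\Big(\sum_{i>K}\lambda_i^{2t}\psi_i(x)^2\Big)^{1/2},\qquad
\gamma=1-\lambda_{K+1},\qquad \lambda_*=\max_{i>K}|\lambda_i|.
\]
The sequence $r_t$ is non-increasing. The triangle inequality and the identity $\sum_i\psi_i(x)^2=1/\pi(x)$ give
\begin{equation}\label{eq:split}
|F_t(x)-F_t(y)|\le D_t(x,y)\le |F_t(x)-F_t(y)|+2r_t,\qquad r_t\le\lambda_*^t/\sqrt{\pi_{\min}}.
\end{equation}
The Dirichlet form is $\En(f)=\langle f,(\bI-\bP)f\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2$. The gap $\gamma$ measures coherence. By the Courant--Fischer theorem, it is at least the smallest spectral gap among the $K$ walks obtained by rejecting steps that leave a cluster.

\subsection{Background on the MELD Data Model}

Let $\bS$ be Meyer's stochastic complement of $\bP$ with respect to the clustering~\cite{Mey89}. This is the block-diagonal matrix whose $k$th block describes the walk observed only at its visits to $X_k$. Assume the blocks are primitive. Let $\lambda_{\bS}$ be the largest modulus of an eigenvalue of $\bS$ other than $1$, let $\kappa\ge1$ be the $\ell^\infty$ condition number of a matrix diagonalizing $\bS$, and let $\delta=\|\bP-\bS\|_\infty=2\max_xe(x)$. Write $\Din$ and $\Dbtw$ for the largest within-cluster and smallest between-cluster diffusion distance.

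\begin{theorem}[{\cite[Corollary 3.1]{MP22}}, after \cite{MM19}]\label{thm:MP}
Let $\pi$ be uniform and $0<\epsilon<1/\sqrt n$. Then
\[
\frac{\Din}{\Dbtw}\le\frac{\epsilon\sqrt n}{1-\epsilon\sqrt n}\qquad\text{for } t\in\mathcal I_\epsilon=\Big[\frac{\log(2\kappa/\epsilon)}{\log(1/\lambda_{\bS})},\ \frac{\epsilon}{2\delta}\Big].
\]
\end{theorem}

The statement in \cite{MP22} does not restrict $\pi$. We quote it for uniform $\pi$ because the underlying estimate controls unweighted $\ell^2$ norms. It is used here only for comparison. Cowen et al.~\cite{CDHMW21} work with the same parameters. The recent hierarchy results of Hashemian~\cite{Has26} also require the product of $t$ and the worst-case escape probability to be small.

\subsection{Background on Conductance in Clustering}

Czumaj, Peng and Sohler~\cite{CPS15} showed that, in a bounded-degree graph made of expanders, random walk distributions are close on a large subset of each cluster and far apart across clusters. We take the idea of passing to cores from them. Their analysis, like that of Peng~\cite{Pen20}, requires outer conductance $O(1/(\mathrm{poly}(K)\log n))$.

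Peng, Sun and Zanetti~\cite{PSZ17} and Macgregor and Sun~\cite{MS22} proved that low-frequency eigenfunctions are close in mean square to cluster-wise constant functions. The former also compare heat kernel distances with the spectral embedding at times between $C\log n/\gamma$ and $1/(1-\lambda_K)$. Related results for mixtures appear in \cite{SWY15,GHH21}. Through Chebyshev's inequality, mean-square bounds give cores whose diameter scales as $\sqrt{\phi/\gamma}$. The sharp interval needs a diameter linear in $\phi/\gamma$.

Gluch et al.~\cite{GKLMS21} proved tail bounds for the spectral embedding and recovered clusters under a conductance condition independent of $n$. Their embedding removes the weights $\lambda_i^t$. The threshold found below is therefore a property of diffusion distances, and is not a barrier for all clustering methods.

\section{Separation of Overlapping Clusters by Diffusion Distances}\label{sec:main}

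A point midway between two clusters cannot be much closer to one of them than to the other. We therefore allow a small part of each cluster to be set aside.

\begin{definition}
Let $\alpha\in(0,\frac12]$. Sets $A_k\subset X_k$ with $\pi_k(A_k)\ge1-\alpha$ for every $k$ are called \emph{$\alpha$-cores}. Put
\[
\Din(A)=\max_k\max_{x,y\in A_k}D_t(x,y),\qquad \Dbtw(A)=\min_{j\ne k}\min_{x\in A_j,\,y\in A_k}D_t(x,y).
\]
The clustering is \emph{$(\alpha,\theta)$-separable at time $t$} if some $\alpha$-cores satisfy $\Dbtw(A)>0$ and $\Din(A)\le\theta\Dbtw(A)$.
\end{definition}

Since $\pi_k(x)>\pi(x)$ on $X_k$, the only $\alpha$-cores for $\alpha\le\pi_{\min}$ are the clusters themselves. In that case this is the notion of separation in Theorem~\ref{thm:MP}.

\begin{definition}
The \emph{escape profile} of $X_k$ is
\[
\phi_k(a)=\frac1a\max\big\{\E_k[qe]\ :\ q:X_k\to[0,1],\ \E_kq\le a\big\},\qquad 0<a\le1.
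\]
Set $\phi(a)=\max_k\phi_k(a)$, $\phi=\phi(1)$, and
\[
\Lambda(\alpha)=\sum_{j=0}^{\lceil\log_2(1/\alpha)\rceil-1}\phi(2^{-j}).
\]
\end{definition}

Thus $\phi_k(a)$ is the mean escape probability over the worst fraction $a$ of $X_k$, and $\phi_k(1)$ is the conductance of $X_k$. We have $\phi\le\phi(a)\le\delta/2$, and H\"older's inequality gives $\phi_k(a)\le a^{-1/p}(\E_ke^p)^{1/p}$ for $p\ge1$. Summing over $j$ yields
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha)\le\frac{2\phi}{\alpha},\qquad
\Lambda(\alpha)\le\frac{2p}{\alpha^{1/p}}\max_k(\E_ke^p)^{1/p},\qquad
\Lambda(\alpha)\le\frac\delta2\Big\lceil\log_2\frac1\alpha\Big\rceil.
\end{equation}
For the rest of this section we assume $\gamma\ge50\phi$ and put $\zeta=\sqrt{2\phi/\gamma}\le\frac15$.

\subsection{Estimates on the Low-Frequency Diffusion Map}

Let $\Pi$ be the orthogonal projection onto the functions constant on each cluster, and let $\bQ$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_K$. Parts (a) and (b) of the next lemma are standard; see \cite{PSZ17,MS22}.

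\begin{lemma}\label{lem:angle}
The following hold.
\begin{enumerate}[(a)]
\item $\lambda_K\ge1-2\phi>0$.
\item $\|(\bI-\bQ)\Pi\|=\|(\bI-\Pi)\bQ\|\le\zeta$.
\item If $\|\Pi v\|^2\le\frac12\|v\|^2$, then $\En(v)\ge\frac\gamma4\|v\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f=\Pi f$, only pairs in different clusters contribute to $\En(f)$. Using $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$ and reversibility,
\[
\En(f)\le2\sum_x\pi(x)e(x)f(x)^2\le2\phi\|f\|^2.
\]
The Courant--Fischer theorem and $\phi\le\gamma/50\le1/25$ give (a).

Every function $f$ satisfies $\En(f)\ge\gamma\|(\bI-\bQ)f\|^2$, so $\|(\bI-\bQ)\Pi\|\le\zeta$. Both projections have rank $K$. Hence both norms in (b) equal $\sqrt{1-s^2}$, where $s$ is the least singular value of the $K\times K$ matrix of inner products between orthonormal bases of their ranges.

In (c), we have $\|v\|/\sqrt2\le\|(\bI-\Pi)v\|\le\|(\bI-\bQ)v\|+\zeta\|v\|$. Thus $\|(\bI-\bQ)v\|\ge\|v\|/2$, and the claim follows.
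\end{proof}

\begin{lemma}\label{lem:sup}
If $r_t\le w_{\min}^{-1/2}$, then $|F_t(x)|\le\frac54w_{\min}^{-1/2}$ for every $x\in X$.
\end{lemma}
\begin{proof}
Let $f=P^t(x,\cdot)/\pi=\sum_i\lambda_i^t\psi_i(x)\psi_i$. Then $|F_t(x)|\le\|\bQ f\|$ and $\|(\bI-\bQ)f\|\le r_t$. Also $\|\Pi f\|^2=\sum_kP^t(x,X_k)^2/w_k\le1/w_{\min}$. Applying Lemma~\ref{lem:angle}(b) twice,
\[
\|\bQ f\|\le\|\Pi f\|+\zeta\|(\bI-\Pi)f\|\le w_{\min}^{-1/2}+\zeta\big(\zeta\|\bQ f\|+r_t\big).
\]
Therefore $\|\bQ f\|\le w_{\min}^{-1/2}/(1-\zeta)$.
\end{proof}

The next lemma is the main step. It adapts the truncation and level-set method of Stampacchia~\cite{Sta65} and Talenti~\cite{Tal76} for elliptic equations. Centering at Huber's estimator~\cite{Hub64} and using Kato's inequality~\cite{Kat72} keep it free of the dimension.

\begin{lemma}\label{lem:core}
Let $H>0$, and let $F:X\to\R^d$ satisfy $|F(x)|\le H$ and $|(\bI-\bP)F(x)|\le2\phi H$ for all $x$. Then, for each $\alpha\in(0,\frac12]$, there are $\alpha$-cores with $\diam F(A_k)\le96H\Lambda(\alpha)/\gamma$ for every $k$.
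\end{lemma}
\begin{proof}
Fix $k$. For scalar or vector functions $u,v$ on $X_k$, define $L_ku(x)=\sum_{y\in X_k}P(x,y)(u(x)-u(y))$ and
\[
\En_k(u,v)=\E_k[L_ku\cdot v]=\frac12\sum_{x,y\in X_k}\pi_k(x)P(x,y)\,(u(x)-u(y))\cdot(v(x)-v(y)).
\]
The vectors $L_kF(x)$ and $(\bI-\bP)F(x)$ differ by $\sum_{y\notin X_k}P(x,y)(F(x)-F(y))$. Hence
\begin{equation}\label{eq:source}
|L_kF(x)|\le2H(\phi+e(x)),\qquad x\in X_k.
\end{equation}
Suppose that $v$ has $\E_kv=0$, or that $v$ is supported on a set of $\pi_k$-mass at most $\frac12$. Extend $v$ by zero to $X$. In either case each coordinate satisfies the hypothesis of Lemma~\ref{lem:angle}(c), by Cauchy--Schwarz in the second case. Summing over coordinates and dividing by $w_k$,
\begin{equation}\label{eq:poincare}
\frac\gamma4\,\E_k|v|^2\le\En_k(v,v)+\E_k[e|v|^2].
\end{equation}

\emph{Step 1: half of the cluster.} Let $h=48H\phi/\gamma$, and let $T(z)=z\min\{1,h/|z|\}$ be the projection of $\R^d$ onto the ball of radius $h$. It is the gradient of the convex, coercive function $G$ equal to $|z|^2/2$ for $|z|\le h$ and to $h|z|-h^2/2$ otherwise. Choose $c\in\R^d$ minimizing $\E_kG(F-c)$. Then $v=T(F-c)$ has $\E_kv=0$. This equation expresses $c$ as a convex combination of values of $F$. Hence $u=|F-c|$ is at most $2H$, and $|v|=\min\{u,h\}$ satisfies $|v|^2\le2Hh$.

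A projection onto a convex set satisfies $|T(z)-T(z')|^2\le(z-z')\cdot(T(z)-T(z'))$. Together with \eqref{eq:source}, this gives
\[
\En_k(v,v)\le\En_k(F,v)\le h\,\E_k|L_kF|\le4Hh\phi.
\]
Also $\E_k[e|v|^2]\le2Hh\phi$. By \eqref{eq:poincare}, $\frac\gamma4h^2\pi_k(u>h)\le6Hh\phi$. That is, $\pi_k(u>48H\phi/\gamma)\le\frac12$.

\emph{Step 2: halving the remainder.} Keep $c$ and $u$ fixed. We claim that, for $R\ge0$ and $0<a\le\frac12$,
\begin{equation}\label{eq:halve}
\pi_k(u>R)\le a\quad\Longrightarrow\quad\pi_k\big(u>R+48H\phi(a)/\gamma\big)\le a/2.
\end{equation}
Given $x$, choose a unit vector $z$ with $z\cdot(F(x)-c)=u(x)$. Then $u(x)-u(y)\le z\cdot(F(x)-F(y))$ for every $y$, so $L_ku(x)\le|L_kF(x)|$.

Now let $h=48H\phi(a)/\gamma$ and $v=\min\{(u-R)_+,h\}$. The function $v$ is supported on $U=\{u>R\}$, and $v^2\le2Hh$. By the definition of the profile, $\E_k[e\mathbf 1_U]\le a\phi(a)$, and also $\phi\,\pi_k(U)\le a\phi(a)$. Since $v$ is a non-decreasing $1$-Lipschitz function of $u$, and $v\ge0$,
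\[
\En_k(v,v)\le\En_k(u,v)=\E_k[vL_ku]\le2Hh\,\E_k[(\phi+e)\mathbf 1_U]\le4Hha\phi(a).
\]
Moreover $\E_k[ev^2]\le2Hha\phi(a)$. By \eqref{eq:poincare}, $\frac\gamma4h^2\pi_k(u>R+h)\le6Hha\phi(a)$, which proves \eqref{eq:halve}.

Finally, let $m=\lceil\log_2(1/\alpha)\rceil$. Start from Step 1 and apply \eqref{eq:halve} with $a=2^{-1},\dots,2^{-(m-1)}$. This gives $\pi_k(u>48H\Lambda(\alpha)/\gamma)\le2^{-m}\le\alpha$. Take $A_k=\{x\in X_k:u(x)\le48H\Lambda(\alpha)/\gamma\}$.
\end{proof}

\subsection{The Interval of Separation}

\begin{theorem}\label{thm:main}
Let $\{X_k\}_{k=1}^K$ be a clustering with $\gamma\ge50\phi$, and let $\alpha\in(0,\frac12]$. Let $t_0$ be the first time at which $r_t\le w_{\min}^{-1/2}$, and put
\[
R_t=\frac{120\,\Lambda(\alpha)}{\gamma\sqrt{w_{\min}}}\,\lambda_2^{t-t_0}.
\]
There are $\alpha$-cores $A_1,\dots,A_K$ such that the following hold for all $t\ge t_0$.
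\begin{enumerate}[(a)]
\item If $x,y\in A_k$, then $D_t(x,y)\le R_t+2r_t$.
\item If $x\in A_j$ and $y\in A_k$ with $j\neq k$, then
\[
D_t(x,y)\ge|F_t(x)-F_t(y)|\ge\Big(1-2\sqrt{\phi/\gamma}\Big)\lambda_K^t\sqrt{\frac1{w_j}+\frac1{w_k}}-2R_t\ge\frac{\lambda_K^t}{\sqrt{w_{\max}}}-2R_t.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sup}, $|F_{t_0}|\le H=\frac54w_{\min}^{-1/2}$. The operator $\bI-\bP$ multiplies the coordinates of $F_{t_0}$ by the numbers $1-\lambda_i\in[0,2\phi]$, so Lemma~\ref{lem:core} applies. It gives $\alpha$-cores with $\diam F_{t_0}(A_k)\le R_{t_0}$. The map $F_t$ is $F_{t_0}$ followed by a diagonal matrix of norm $\lambda_2^{t-t_0}$. Hence $\diam F_t(A_k)\le R_t$, and (a) follows from \eqref{eq:split}.

For (b), let $f=\mathbf 1_{A_j}/\pi(A_j)-\mathbf 1_{A_k}/\pi(A_k)$. Then $\Pi f=\mathbf 1_{X_j}/w_j-\mathbf 1_{X_k}/w_k$, so $\|\Pi f\|^2=1/w_j+1/w_k$. Since $\alpha\le\frac12$, we have $\|f\|\le\sqrt2\|\Pi f\|$. By Lemma~\ref{lem:angle}(b),
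\[
\|\bQ f\|\ge\|\Pi f\|-\|\Pi(\bI-\bQ)f\|\ge(1-\sqrt2\zeta)\|\Pi f\|.
\]
The $\pi$-weighted means of $F_t$ over $A_j$ and $A_k$ differ by the vector $(\lambda_i^t\langle f,\psi_i\rangle)_{i=2}^K$. Because $\langle f,\psi_1\rangle=0$, its length is at least $\lambda_K^t\|\bQ f\|$. Each of $F_t(x)$ and $F_t(y)$ is within $R_t$ of the corresponding mean. This proves the middle inequality. The last one holds because $\sqrt2\,(1-2/\sqrt{50})>1$.
\end{proof}

In the bounds behind Theorem~\ref{thm:MP}, the error due to leakage is $\delta t$ and grows with time. The error $R_t$ does not grow, so the cores can remain separated after the walk has typically left its initial cluster. The proof also applies to diffusion maps truncated after any $K'\ge K$ coordinates.

\begin{corollary}\label{cor:window}
In the setting of Theorem~\ref{thm:main}, let
\[
\Theta_t=\lambda_K^{-t}\max\big\{480\,b\,\Lambda(\alpha)/\gamma,\ 8\sqrt{w_{\max}}\,r_t\big\}.
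\]
Whenever $\Theta_t\le1$, the cores satisfy $\Din(A)/\Dbtw(A)\le\Theta_t$. In particular, if $\lambda_*<\lambda_K$ and $\theta\in(0,1]$, the clustering is $(\alpha,\theta)$-separable at every positive integer in
\[
\mathcal J=\Bigg[\frac{\log\big(8/(\theta\sqrt{\pi_{\min}})\big)}{\log(\lambda_K/\lambda_*)},\ \frac{\log\big(\theta\gamma/(480\,b\,\Lambda(\alpha))\big)}{\log(1/\lambda_K)}\Bigg].
\]
\end{corollary}
\begin{proof}
Put $\ell=\lambda_K^t/\sqrt{w_{\max}}$. Then $r_t\le\Theta_t\ell/8\le w_{\min}^{-1/2}$, so $t\ge t_0$. Also $R_t\le\Theta_t\ell/4$. Theorem~\ref{thm:main} gives $\Din(A)\le\Theta_t\ell/2$ and $\Dbtw(A)\ge\ell/2$. By \eqref{eq:split}, $\Theta_t\le\theta$ at the positive integers of $\mathcal J$.
\end{proof}

\subsection{Comparison to the MELD Interval}

Let $\pi$ be uniform, let $\epsilon\le\frac1{25}$, and let $t\ge1$ be an integer in $\mathcal I_\epsilon$. Then $\lambda_{\bS}^t\le\epsilon/2$ and $\delta t\le\epsilon/2$. The matrices $\bP$ and $\bS$ are symmetric, so $\|\bP-\bS\|\le\delta$, and Weyl's inequality gives $\lambda_*\le\lambda_{\bS}+\delta$. It follows that
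\[
\lambda_*^t\le\lambda_{\bS}^t+\delta t\le\epsilon,\qquad
\gamma\ge\frac{1-\lambda_*^t}{t}\ge\frac1{2t},\qquad
\frac{2\phi}\gamma\le\frac\delta\gamma\le\epsilon,\qquad
\lambda_K^t\ge1-\delta t\ge\frac12.
\]
Take $\alpha=1/n$, so that no point is set aside. By \eqref{eq:split} and \eqref{eq:Lambda}, $\Theta_t=O(\epsilon b\log n+\epsilon\sqrt n)$. Thus, when $b=O(\sqrt n/\log n)$ and $\epsilon\sqrt n$ is small, Corollary~\ref{cor:window} recovers Theorem~\ref{thm:MP} up to a constant factor.

The same calculation shows that Theorem~\ref{thm:MP} can only apply when $\delta/\gamma=O(n^{-1/2})$. Even when no point is set aside, the right endpoint of $\mathcal J$ is on the scale $1/\phi$ or longer, whereas that of $\mathcal I_\epsilon$ is below $1/(2\delta\sqrt n)$. For fixed $\alpha$, Corollary~\ref{cor:window} needs no condition on $\delta$.

\section{Optimality of the Interval of Separation}\label{sec:sharp}

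One family of examples shows that each term of $\Theta_t$ is needed. Fix $m\ge1$, and let $\nu_j=2^{-j-1}$ for $0\le j<m$ and $\nu_m=2^{-m}$. Thus $\sum_{i\ge j}\nu_i=2^{-j}$. Given $0=e_0\le e_1\le\dots\le e_m\le\frac14$ with $e_m>0$, let $\bar e_j=2^j\sum_{i\ge j}\nu_ie_i$. These tail averages are non-decreasing, and $\bar e_1=2\bar e_0$.

\begin{theorem}\label{thm:lower}
Let $N\ge4$ be an integer, $b\ge1$, $\xi>0$, $g\le\frac1{72}$, and $\max\{\bar e_1,\xi\}\le\rho\le g/150$. There are a chain with nonnegative spectrum on $8(m+1)N$ points and a clustering with $K=8$, imbalance $b$ and $\gamma=g$, with the following properties.
\begin{enumerate}[(a)]
\item Each cluster is divided into levels $0,\dots,m$ of relative masses $\nu_j$, and $\max\{e_j,\rho\}\le e(x)\le e_j+\rho+\xi$ on level $j$.
\item Let $\omega=\min\big\{\frac14,\frac1{12g}\sum_{j=1}^m\bar e_j\big\}$. For all $t\ge0$ and all $2^{-m-4}$-cores,
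\[
\frac{\Din(A)}{\Dbtw(A)}\ge b\Big(\frac{1-\xi}{1-2\rho}\Big)^t\max\Big\{\frac\omega4(1-\bar e_1)^t,\ \frac12\min\big\{1,\sqrt N(1-g)^t\big\}\Big\}.
\]
\end{enumerate}
If $m=b=1$, the stationary distribution is uniform.
\end{theorem}
\begin{proof}
\emph{Step 1: two clusters with the given profile.} Consider the birth-and-death chain on $\{0,\dots,m\}$ with stationary distribution $\nu$ and stationary flow $c_j=6g2^{-j}$ in each direction between $j-1$ and $j$. It moves with probability at most $18g\le\frac14$. Write its transition matrix as $\bI-L$. For a function $f$ with increments $a_j=f(j)-f(j-1)$,
\[
\Var_\nu f\le\E_\nu(f-f(0))^2=\sum_{i,l=1}^m(a_i2^{-i/2})(a_l2^{-l/2})2^{-|i-l|/2}\le6\sum_{i=1}^ma_i^22^{-i}=\frac1g\sum_{i=1}^mc_ia_i^2,
\]
because $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. So $L$ has spectral gap at least $g$.

Let $\bP_1$ be the chain on pairs $(j,s)$, $s=\pm1$, that changes $j$ with the probabilities above, flips $s$ with probability $e_j$, and otherwise stays put. It stays put with probability at least $\frac12$, so its spectrum is nonnegative. An orthonormal eigenbasis of $\bI-\bP_1$ consists of the functions $f(j)$, for eigenfunctions $f$ of $L$, and $s\,u(j)$, for eigenfunctions $u$ of $L+2\,\mathrm{diag}(e_j)$.

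Let $\mu$ be the least eigenvalue of $L+2\,\mathrm{diag}(e_j)$, and let $u$ be its positive eigenfunction with $\E_\nu u^2=1$. Testing with a constant gives $\mu\le2\bar e_0=\bar e_1$. By the min-max principle, all eigenvalues of $\bI-\bP_1$ other than $0$ and $\mu$ are at least $g$. Call the corresponding eigenfunctions \emph{fast}.

We claim that $u_{\max}-u_{\min}\ge\omega$. Since $u_{\max}\ge1$, this is clear if $u_{\min}<\frac34u_{\max}$. Otherwise, summing the eigenvalue equation against $\nu$ over the levels $i\ge j$ gives, for $j\geq 1$,
\[
c_j\big(u(j-1)-u(j)\big)=\sum_{i\ge j}\nu_i(2e_i-\mu)u(i)\ge2^{-j}(2\bar e_ju_{\min}-\bar e_1u_{\max})\ge2^{-j}\bar e_j/2.
\]
Hence $u(0)-u(m)\ge\sum_{j\geq 1}\bar e_j/(12g)$, which proves the claim.

Let $d_t$ be the largest diffusion distance for $\bP_1$ between states of equal sign. The claim gives $d_t\ge\omega(1-\bar e_1)^t$. Next, $\Var_\nu u\le\mu/g\le\frac12$, so $(\E_\nu u)^2\ge\frac12$. By Bessel's inequality, every other normalized eigenfunction of $L+2\,\mathrm{diag}(e_j)$ has variance at least $\frac12$. Nonconstant eigenfunctions of $L$ have variance $1$. Averaging the squared distance between $(j,s)$ and $(j',s)$ over independent $j,j'\sim\nu$ therefore gives $d_t^2\ge\sum\lambda^{2t}$, where the sum is over the fast eigenvalues of $\bP_1$.

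Let $\Psi_t^{(1)}$ be the diffusion map of $\bP_1$. The stationary mean of $|\Psi_t^{(1)}|^2$ is $\operatorname{tr}\bP_1^{2t}\le2+d_t^2$. So some state $y$ satisfies
\begin{equation}\label{eq:y}
|\Psi^{(1)}_t(y)|\le\sqrt{2+d_t^2}\le\frac{2d_t}{\omega(1-\bar e_1)^t}.
\end{equation}

\emph{Step 2: the product chain.} For a probability vector $p$ and $\lambda\in(0,1)$, the chain $\lambda\bI+(1-\lambda)\mathbf 1p^{\top}$ has
\begin{equation}\label{eq:resample}
|\Psi_t(z)|^2=1+\lambda^{2t}\Big(\frac1{p(z)}-1\Big),\qquad D_t(z,z')^2=\lambda^{2t}\Big(\frac1{p(z)}+\frac1{p(z')}\Big)\quad(z\ne z').
\end{equation}
We use three chains of this form:
\begin{itemize}
\item $\bP_2$ has two states of equal mass and $\lambda=1-2\rho$;
\item $\bP_3$ has a light and a heavy state, with masses in ratio $1:b^2$, and $\lambda=1-\xi$;
\item $\bP_4$ has $N$ states of equal mass and $\lambda=1-g$.
\end{itemize}
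Let $\bP=\bP_1\otimes\bP_2\otimes\bP_3\otimes\bP_4$. The eight clusters are indexed by the sign $s$ and the states of $\bP_2$ and $\bP_3$. These three labels change with probabilities $e_j$, $\rho$, and at most $\xi$, which gives (a). The eight products of subsets of the numbers $1-\mu$, $1-2\rho$, $1-\xi$ are eigenvalues of $\bP$, and each is at least $1-4\rho>1-g$. The largest remaining eigenvalue is $1-g$. Hence $\gamma=g$.

\emph{Step 3: distances between core points.} Every point has relative mass at least $2^{-m}/N$ in its cluster. Each core thus omits at most $N/16$ points, and at most $N/2$ points are omitted in total. So there are two states $z,z'$ of $\bP_4$ such that all points with last coordinate $z$ or $z'$ lie in cores.

The diffusion map of $\bP$ is the tensor product of the diffusion maps of its factors. If two points differ in one factor only, their distance is the distance in that factor times the norms of the other three diffusion maps. Let $n_3^{-}$ and $n_3^{+}$ be these norms at the light and heavy states of $\bP_3$, and let $n_4$ be the norm for $\bP_4$. The norm for $\bP_2$ is at least $1$. With $q=(1-\xi)^{2t}$ and $Y=N(1-g)^{2t}$, formula \eqref{eq:resample} gives
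\[
\Big(\frac{n_3^-}{n_3^+}\Big)^2=\frac{1+qb^2}{1+q/b^2}\ge qb^2,\qquad n_4^2\le1+Y.
\]
Changing only the second factor at the heavy state, and only the first or only the fourth factor at the light state, we obtain
\[
\Dbtw(A)\le2(1-2\rho)^t|\Psi_t^{(1)}(y)|\,n_3^+n_4,\qquad
\Din(A)\ge d_t\,n_3^-n_4,\qquad
\Din(A)\ge\sqrt{2Y}\,|\Psi_t^{(1)}(y)|\,n_3^-.
\]
Now (b) follows from \eqref{eq:y} and the inequality $2Y/(1+Y)\ge\min\{1,Y\}$.
\end{proof}

\begin{corollary}\label{cor:profile}
Take $\rho=\xi=\bar e_1$ in Theorem~\ref{thm:lower}, and let $\alpha=2^{-m-4}$. Then $\bar e_j\le\phi(2^{-j})\le3\bar e_j$ for $1\le j\le m$. At every time, all $\alpha$-cores satisfy
\[
\frac{\Din(A)}{\Dbtw(A)}\ge\frac b{720}\min\Big\{1,\frac{\Lambda(\alpha)}\gamma\Big\}.
\]
\end{corollary}
\begin{proof}
Part (a) of the theorem gives the bounds on the profile, as well as $\phi\le3\bar e_1$ and $\phi(a)\le3\bar e_m$ for all $a$. Hence $\Lambda(\alpha)\le15\sum_{j=1}^m\bar e_j$. Since $(1-\rho)^2\ge1-2\rho$, part (b) bounds the ratio below by $b\omega/4$.
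\end{proof}

The profile of any cluster $X_k$ has this form. For $1\le j<m$, let $e_j$ be the mean over $(2^{-j-1},2^{-j}]$ of the decreasing rearrangement of $e/4$ under $\pi_k$, and let $e_m$ be its mean over $(0,2^{-m}]$. Then $\bar e_j=\phi_k(2^{-j})/4$ for $1\le j\le m$. So, when $\phi/\gamma$ is small, the term $b\Lambda(\alpha)/\gamma$ has the correct order for every shape of escape profile. We next determine the endpoints of the interval.

\begin{corollary}\label{cor:sharp}
Fix $\alpha\in(0,\frac1{32}]$ and $\theta\in(0,\frac12)$. Let $n\to\infty$ and $\phi/\gamma\to0$, and put
\[
t_-=\frac{\log n}{2\gamma},\qquad t_+=\frac{\log(\gamma/\phi)}{2\phi}.
\]
\begin{enumerate}[(a)]
\item Suppose that $\bP$ has nonnegative spectrum, $\pi_{\min}\ge n^{-1-o(1)}$ and $b=O(1)$, with $K$ arbitrary. Then the clustering is $(\alpha,\theta)$-separable at all times in $[(1+o(1))t_-,(1-o(1))t_+]$. Such times exist for large $n$ if $\phi/\gamma\le c\log\log n/\log n$ with $c<1$ fixed.
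\item Let $g\to0$ and $\rho/g\to0$ along $n\in16\mathbb N$. There are chains with nonnegative spectrum, uniform $\pi$, eight equal clusters, $\gamma=g$ and $\phi\sim\rho$, that are not $(\alpha,\theta)$-separable at any time outside $[(1-o(1))t_-,(1+o(1))t_+]$. If $\rho/g=c\log\log n/\log n$ with $c>1$ fixed, then for large $n$ they are not $(\alpha,\theta)$-separable at any time.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), we have $\lambda_*=1-\gamma$, so $\log(\lambda_K/\lambda_*)\ge\lambda_K-\lambda_*\ge\gamma-2\phi$. Also $\log(1/\lambda_K)\le(2+o(1))\phi$ and $\Lambda(\alpha)\le2\phi/\alpha$. Substituting these bounds in $\mathcal J$ gives the interval.

For (b), apply Theorem~\ref{thm:lower} with $m=b=1$, $N=n/16$ and $\xi=e_1=\rho/\log(g/\rho)$. Then $\phi\sim\rho$ and $\omega=e_1/(12g)$. Suppose the clustering is $(\alpha,\theta)$-separable at time $t$. The second term of the lower bound forces $\sqrt N(1-g)^t<1$, so $t\ge(1-o(1))t_-$. Since $\log\frac{(1-e_1)^2}{1-2\rho}\ge2(\rho-e_1)$, the first term forces
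\[
t\le\frac{\log(24g/e_1)}{2(\rho-e_1)}=(1+o(1))t_+.
\]
Finally, $t_+/t_-$ is decreasing in $\phi/\gamma$, and it tends to $1/c$ when $\phi/\gamma\sim c\log\log n/\log n$. Since $t_-\to\infty$, the last statements of (a) and (b) follow.
\end{proof}

\section{A Multiscale Data Model for Overlapping Clusters}\label{sec:model}

We now consider all scales together. Write $r_t^{(K)}$ for $r_t$ to show its dependence on $K$.

\begin{definition}
Fix $\alpha\in(0,\frac12]$, $\theta\in(0,1]$, $B\ge1$ and $\eta>0$. For each $K$, let
\[
\ell_t^{(K)}=\lambda_K^t\sqrt{K/B},\qquad
\mathcal J_K=\big\{t:\ 480B\eta\le\theta\lambda_K^t\ \text{ and }\ 8r_t^{(K)}\le\theta\ell_t^{(K)}\big\}.
\]
The model $\mathcal M$ consists of the clusterings $\{X_k\}_{k=1}^K$ for which $\mathcal J_K\neq\emptyset$, $\Lambda(\alpha)\le\eta(1-\lambda_{K+1})$, and $\frac1{BK}\le w_k\le\frac BK$ for all $k$.
\end{definition}

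The sets $\mathcal J_K$ depend only on the parameters and the eigenpairs of $\bP$, so they can be computed before any clustering is known. If $\mathcal M\ne\emptyset$, then $\eta\le\frac1{480}$, and every member of $\mathcal M$ satisfies $\gamma\ge50\phi$. For a member with $K$ clusters and $t\in\mathcal J_K$, we have $\ell_t^{(K)}\le\lambda_K^t/\sqrt{w_{\max}}$. Hence $t\ge t_0$ and $R_t\le120\eta\sqrt{BK}\le\theta\ell_t^{(K)}/4$. The cores of Theorem~\ref{thm:main} therefore satisfy
\begin{equation}\label{eq:model}
\Din(A)\le\frac\theta2\,\ell_t^{(K)},\qquad |F_t(x)-F_t(y)|\ge\Big(1-\frac\theta2\Big)\ell_t^{(K)}\quad\text{for $x,y$ in different cores.}
\end{equation}

\subsection{Hierarchical Structure in the Data Model}

\begin{prop}
Let $\{X_k\}_{k=1}^K$ and $\{X_l'\}_{l=1}^{K'}$ belong to $\mathcal M$, with $K\ge K'$. They have $\alpha$-cores $A_k$ and $A'_l$ such that each $A_k$ meets at most one $A'_l$. Thus the first clustering refines the second outside a set of mass at most $2\alpha$. If $\alpha\le\pi_{\min}$, then $\mathcal M$ is totally ordered by refinement.
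\end{prop}
\begin{proof}
Choose $t\in\mathcal J_{K'}$, and let $F=(\lambda_i^t\psi_i)_{i=2}^{K'}$. By \eqref{eq:model}, the second clustering has $\alpha$-cores $A'_l$ whose images under $F$ are at distance at least $\ell_t^{(K')}/2$ from one another. Lemma~\ref{lem:sup}, applied to that clustering, gives $|F|\le H=\frac54\sqrt{BK'}$.

Let $\phi$ be the conductance of the first clustering. Then $1-\lambda_{K'}\le1-\lambda_K\le2\phi$, so $|(\bI-\bP)F|\le2\phi H$. Lemma~\ref{lem:core}, applied to the first clustering and this $F$, gives $\alpha$-cores with
\[
\diam F(A_k)\le120\eta\sqrt{BK'}\le\ell_t^{(K')}/4.
\]
So no $A_k$ meets two of the sets $A_l'$. Each family of cores omits mass at most $\alpha$, and omits nothing if $\alpha\le\pi_{\min}$.
\end{proof}

\subsection{Performance Guarantees for Unsupervised Clustering}

One diffusion time for each $K$ suffices to learn the model. The procedure below is robust single linkage~\cite{CD10} in the metric $D_t$.

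\begin{prop}
Let $\{X_k\}_{k=1}^K\in\mathcal M$, with $\theta\le\frac14$ and $\alpha<1/(2BK)$. Take any $t\in\mathcal J_K$, and put $\varrho=\theta\ell_t^{(K)}/2$. Call $x$ \emph{dense} if $\pi\{y:D_t(x,y)\le\varrho\}>\alpha$, and join two dense points if their distance is at most $3\varrho$. The resulting graph has exactly $K$ components, and after relabeling, the $k$th contains an $\alpha$-core of $X_k$.
\end{prop}
\begin{proof}
By \eqref{eq:model}, the cores have diameter at most $\varrho$ and mutual distances at least $\ell_t^{(K)}-\varrho\ge7\varrho$. Each has mass at least $1/(2BK)>\alpha$, so all core points are dense. The points outside the cores have total mass at most $\alpha$, so every dense point is within $\varrho$ of a core. Two dense points near the same core are within $3\varrho$ of each other. Two dense points near different cores are at least $5\varrho$ apart.
\end{proof}

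\subsection{Application to Overlapping Mixtures}

Let $X$ be an i.i.d.\ sample from a mixture $\mu=\sum_{k=1}^Kp_k\mu_k$, with all $p_k>0$, whose support $\Omega\subset\R^D$ is compact and connected with diameter $\Delta>0$. Build $\bP$ from the weights $W(x,y)=\exp(-|x-y|^2/\sigma^2)$, including the diagonal, with $\sigma$ fixed.

For a continuous symmetric kernel that is bounded away from zero on a compact space, the eigenvalues of $\bP$ converge almost surely, with multiplicity, to the nonzero eigenvalues of the operator
\[
f\mapsto\frac{\int W(\cdot,y)f(y)\,d\mu(y)}{\int W(\cdot,y)\,d\mu(y)}
\]
on $C(\Omega)$~\cite{vLBB08}. For the clustering by mixture component, $b$ and $\phi$ also converge almost surely, by the strong law for $U$-statistics. We mark all these limits with a tilde.

\begin{prop}
Almost surely, the following hold for all large $n$.
\begin{enumerate}[(a)]
\item For every clustering of $X$ and every $\epsilon<1$, the interval $\mathcal I_\epsilon$ contains no positive integer.
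\item Fix $\alpha\in(0,\frac12]$, $\theta\in(0,1]$ and $t\ge1$. The clustering by mixture component is $(\alpha,\theta)$-separable at time $t$, provided that
\[
\max\Big\{\frac{960\,\tilde b\,\tilde\phi}{\alpha(1-\tilde\lambda_{K+1})},\ 8\exp(\Delta^2/\sigma^2)\,\tilde\lambda_{K+1}^{\,t-1/2}\Big\}<\theta\tilde\lambda_K^t.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Almost surely, $X$ is $h_n$-dense in $\Omega$ for some $h_n\to0$. The closed $h_n$-neighborhoods of $X_1$ and $X\setminus X_1$ cover the connected set $\Omega$, so they intersect. Hence there are $x\in X_1$ and $y\notin X_1$ with $|x-y|\le2h_n$. Corresponding entries of their rows in $\bP$ have ratio $1+O(h_n)$. Thus, uniformly over clusterings,
\[
\delta\ge e(x)+e(y)\ge P(x,X\setminus X_1)+P(y,X_1)\ge1-O(h_n).
\]
This proves (a).

For (b), the Gaussian kernel is positive definite, so all $\lambda_i\ge0$. All degrees lie between $n\exp(-\Delta^2/\sigma^2)$ and $n$. Therefore
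\[
r_t^2\le\lambda_{K+1}^{2t-1}\max_x\sum_i\lambda_i\psi_i(x)^2=\lambda_{K+1}^{2t-1}\max_x\frac{P(x,x)}{\pi(x)}\le\lambda_{K+1}^{2t-1}\exp(2\Delta^2/\sigma^2).
\]
By \eqref{eq:Lambda}, we eventually have $\gamma\ge50\phi$ and $\Theta_t\le\theta$. Corollary~\ref{cor:window} completes the proof.
\end{proof}

The condition in (b) does not involve $n$. For an example, take $K$ distant atoms of equal weight, and mix each with a fraction $s$ of the uniform distribution on a ball containing them all. As $s\to0$, the limiting operator converges in norm to one of rank $K$. So $\tilde\lambda_{K+1}\to0$, while $\tilde\phi$ tends to the conductance of the atoms and $\tilde\lambda_K\ge1-2\tilde\phi$. If the atoms are far enough apart, the condition holds at $t=1$ for all small $s>0$.

\section{Conclusions and Future Work}\label{sec:conclusion}

We have determined, in the worst case, when diffusion distances separate the cores of a clustering. The quality of separation is governed by $b\Lambda(\alpha)/\gamma$. For balanced clusters and a fixed excluded fraction, the interval of separation runs from $\log n/(2\gamma)$ to $\log(\gamma/\phi)/(2\phi)$, to leading order.

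The absolute constants, such as $480$, have not been optimized, and smaller ones would be needed to certify separation on datasets of moderate size. The extremal examples are general weighted graphs, and graphs built from low-dimensional data may allow longer intervals. Finally, our recovery guarantee is for robust single linkage. Whether the mode selection rule of the M-LUND algorithm~\cite{MP22} tolerates the points outside the cores remains open.

\end{document}
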